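# Minimax Rates for Monotone Ill-posed Equations from the Singular Values of the Derivative

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study $F(x)=y$ for a monotone $C^1$ operator defined on a whole Hilbert space. The singular values of $F'(x)$ are assumed to be at most $Kj^{-a}$ at every point. No range invariance or tangential cone condition is imposed.

If $a>1$, or $a=1$ and the traces are bounded, we prove that $F$ is compact and has the entropy bound of a linear operator with these singular values. Under the same hypotheses, a three step projected Lavrentiev method for data in Gaussian white noise satisfies the bias–variance bound of the linear theory on all sufficiently fine subspaces. For $a<1$, compactness and uniform consistency on source sets can both fail.

For an arbitrary $C^1$ operator, the singular value bound alone implies the linear minimax lower bounds on balls of a Hilbert scale. For monotone operators with a one-sided link condition these bounds are attained, for bounded noise when $a>0$ and for white noise under the above restriction on $a$. For gradient operators with a coercive link condition, the linear white noise rate for smoothness $p$ holds when $a+4p>1$. When $a+4p<1$ we find the exact worst-case rate over such operators, and it is slower.

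**Mathematics Subject Classification:** 65J20, 47J06, 47H05, 62G20

**Keywords:** Monotone operator, Lavrentiev regularization, Projection method, White noise, Metric entropy, Minimax rate

## 1 Introduction

Let $X$ be a real Hilbert space with orthonormal basis $(e_j)_{j\ge1}$, and let $F:X\to X$ be monotone, that is, $\langle F(x)-F(x'),x-x'\rangle\ge0$ for all $x,x'$. We wish to recover a solution $\hat x$ of $F(x)=y$ from one of two kinds of data:

$$\|y^\delta-y\|\le\delta,\qquad\text{or}\qquad Y=y+\varepsilon\xi .$$

Here $\xi$ is Gaussian white noise, so the $\langle\xi,e_j\rangle$ are independent standard normal variables. Lavrentiev regularization with initial guess $x_0$ is based on the equation

$$F(x_\alpha)+\alpha(x_\alpha-x_0)=y. \tag{1}$$

George and Elmahdy [6] solve a projected form of (1) and choose $\alpha$ by the balancing principle [14]. They define ill-posedness through $F'$, measure the discretization through $F'$, and take the optimal order from the linear theory. To pass from $F'$ to $F$ they assume range invariance:

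$$[F'(x)-F'(u)]v=F'(u)\Phi(x,u,v),\qquad\|\Phi(x,u,v)\|\le k_0\|v\|\,\|x-u\|. \tag{2}$$

Their examples are affine. We ask what the singular values of $F'$ determine when no condition like (2) is available.

The ill-posedness of an equation and that of its linearization need not agree [5], and the usual comparisons use structural conditions [8]. The instability method of [10, 11] needs the entropy of the nonlinear image, which is obtained from smoothing in a fixed scale of spaces. The white noise rates known to us either restrict the variation of $F'$ near the solution [2, 9] or assume such smoothing [13]. For monotone equations, rates under bounded noise are given in [7, 17], and random noise of finite norm is treated in [15].

Write $s_j$ for singular values, $B_r(x)$ for closed balls, and $\Pi_n$ for the orthogonal projection onto $\operatorname{span}(e_1,\dots,e_n)$. Put $\|h\|_s^2=\sum_jj^{2s}\langle h,e_j\rangle^2$ and $\mathcal H_p=\{x:\|x-x_0\|_p\le1\}$ for $p>0$.

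**Assumption 1.1** *$F:X\to X$ is monotone and continuously Fréchet differentiable.*

**Assumption 1.2** *There are $K,a>0$ with $s_j(F'(x))\le Kj^{-a}$ for all $x\in X$ and $j\ge1$.*

**Assumption 1.3** *Either $a>1$, or $a=1$ and $\sum_j\langle F'(x)e_j,e_j\rangle\le K$ for all $x$.*

The following link condition is needed only for upper bounds on $\mathcal H_p$.

**Assumption 1.4** *There is $\kappa>0$ such that, at each $x\in X$, one of the following holds for all $h$:*

- *(L1) $\|F'(x)h\|\ge\kappa\|h\|_{-a}$;*
- *(L2) $\|F'(x)^*h\|\ge\kappa\|h\|_{-a}$;*
- *(L3) $\langle F'(x)h,h\rangle\ge\kappa\|h\|_{-a/2}^2$.*

For a known operator $F$ and a set $M$, the best possible errors are

$$e(\delta,M)=\inf_T\sup_{\hat x\in M,\ \|y^\delta-F(\hat x)\|\le\delta}\|T(y^\delta)-\hat x\|,\qquad R(\varepsilon,M)=\inf_T\sup_{\hat x\in M}\big(\mathbb E\|T(Y)-\hat x\|^2\big)^{1/2}.$$

For the linear operator $D_a=\operatorname{diag}(j^{-a})$ it is classical that

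$$e(\delta,\mathcal H_p)\asymp\delta^{p/(p+a)},\qquad R(\varepsilon,\mathcal H_p)\asymp\varepsilon^{2p/(2p+2a+1)}. \tag{3}$$

Rates are always stated for small noise, with constants independent of the noise level and of $\hat x$.

After the preparations of Section 2, we work under Assumptions 1.1–1.3 in Sections 3–5. There we prove the entropy bound, analyse the projection method, and show that every Hölder stability estimate on a bounded set gives the corresponding linear white noise rate.

Section 6 proves the lower bounds in (3) without monotonicity. It follows that (3) holds for **every** operator satisfying Assumptions 1.1–1.4. The same section finds the critical line $a+4p=1$ for gradient operators satisfying (L3). Examples and counterexamples are given in Section 7, and remaining questions in Section 8.

## 2 Preparatory Results

Let Assumption 1.1 hold and let $\alpha>0$. Let $V$ be $X$ or a finite dimensional subspace, with orthogonal projection $P$. Put

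$$J=(PF|_V+\alpha I)^{-1},\qquad S=I-\alpha J=PF\circ J .$$

By Minty's theorem these maps are defined on all of $V$. By the inverse function theorem they are $C^1$, and $S'(z)=A(A+\alpha I)^{-1}$ with $A=PF'(Jz)|_V$.

**LEMMA 2.1** *The maps $S$ and $\alpha J$ are nonexpansive, and $\|Sz-Sz'\|^2\le\langle Sz-Sz',z-z'\rangle$.*

**Proof.** We have $z-z'=(Sz-Sz')+\alpha(Jz-Jz')$, and the two summands have nonnegative inner product by monotonicity. ∎

**LEMMA 2.2** *Let Assumptions 1.1–1.3 hold and $\dim V<\infty$. Then*

$$\operatorname{tr}S'(z)\le N(\alpha):=c_a(K/\alpha)^{1/a},$$

*where $c_a=a/(a-1)$ for $a>1$ and $c_1=3$.*

**Proof.** The operator $T=S'(z)$ has $s_j(T)\le\min(1,Kj^{-a}/\alpha)$. For $a>1$, sum this bound and compare with an integral.

For $a=1$, put $k=(A+\alpha I)^{-1}h$, so that $\langle Th,h\rangle=\|Th\|^2+\alpha\langle Ak,k\rangle$. The symmetric part of $A$ is nonnegative with trace at most $K$. Summing over an orthonormal basis of $V$ gives

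$$\operatorname{tr}T\le\sum_js_j(T)^2+K/\alpha\le3K/\alpha .\qquad∎$$

The next lemma applies Stein's identity [16] to the resolvent. Meyer and Woodroofe [12] use the same argument for projections onto convex sets.

**LEMMA 2.3** *In the setting of Lemma 2.2, let $\xi$ be standard Gaussian in $V$. For $z\in V$ and $\tau\ge0$,*

$$\mathbb E\|S(z+\tau\xi)-S(z)\|^2\le\tau^2N(\alpha).$$

**Proof.** Let $w=S(z+\tau\xi)-S(z)$. Lemma 2.1 and Gaussian integration by parts give

$$\mathbb E\|w\|^2\le\tau\,\mathbb E\langle w,\xi\rangle=\tau^2\,\mathbb E\operatorname{tr}S'(z+\tau\xi)\le\tau^2N(\alpha).\qquad∎$$

Let $\mathbb P_f$ be the law of $f+\tau\xi$, in finite or infinite dimension. The likelihood ratio $d\mathbb P_f/d\mathbb P_{f'}$ has second moment $\exp(\|f-f'\|^2/\tau^2)$ under $\mathbb P_{f'}$. Hence every event $E$ satisfies

$$\mathbb P_f(E)^2\le\mathbb P_{f'}(E)\exp(\|f-f'\|^2/\tau^2). \tag{4}$$

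## 3 Compactness and Entropy

Let $\operatorname{Cov}(M,\eta)$ be the least number of closed balls of radius $\eta$ that cover $M$.

**THEOREM 3.1** *Under Assumptions 1.1–1.3, for all $x\in X$ and $r,\eta>0$,*

$$\log\operatorname{Cov}\big(F(B_r(x)),\eta\big)\le C_a(Kr/\eta)^{1/a},$$

*where $C_a$ depends only on $a$. In particular, $F$ maps bounded sets to relatively compact sets.*

**Proof.** Fix $f\in X$ and $\alpha>0$. Suppose that $x_1,\dots,x_Z\in B_r(x)$ satisfy

$$\|F(x_i)-f\|\le\alpha r,\qquad\|F(x_i)-F(x_l)\|>\alpha r/2\quad(i\ne l).$$

Let $V$ be the span of $x$, $f$, the $x_i$ and the $F(x_i)$. Put $z=f+\alpha x$ and $z_i=F(x_i)+\alpha x_i$. Then $Sz_i=F(x_i)$ and $\|z_i-z\|\le2\alpha r$. The sets

$$E_i=\{\zeta\in V:\|S\zeta-Sz_i\|\le\alpha r/4\}$$

are disjoint. Take $\tau^2=(\alpha r)^2/(32N(\alpha))$. Lemma 2.3 and Markov's inequality give $\mathbb P_{z_i}(E_i)\ge1/2$. By (4), $\mathbb P_z(E_i)\ge\frac14e^{-128N(\alpha)}$. Therefore $Z\le4e^{128N(\alpha)}$.

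Taking a maximal family, we see that the part of $F(B_r(x))$ in any ball of radius $\alpha r$ is covered by at most $4e^{128N(\alpha)}$ balls of radius $\alpha r/2$. Start with $F(B_r(x))\subset B_{Kr}(F(x))$ and apply this with $\alpha=K,K/2,\dots$. For $k\ge1$ we obtain

$$\log\operatorname{Cov}\big(F(B_r(x)),2^{-k}Kr\big)\le\sum_{i=0}^{k-1}\big(\log4+128c_a2^{i/a}\big)\le C_a2^{(k-1)/a}.$$

If $\eta<Kr$, take the first $k$ with $2^{-k}Kr\le\eta$. Otherwise one ball suffices. ∎

Let $P_h$ be orthogonal projections onto finite dimensional spaces $X_h$, with $P_h\to I$ pointwise as $h\to0$. Fix $\rho>0$. The nonlinear counterparts of the discretization quantities in [6] are

$$\Gamma_h=\sup_{x\in B_\rho(x_0)}\|(I-P_h)F(x)\|,\qquad\gamma_h=\sup_{x\in B_\rho(x_0)}\|F(P_hx)-F(x)\|,\qquad b_h=\|(I-P_h)x_0\|.$$

**COROLLARY 3.2** *Under Assumptions 1.1–1.3, all three quantities tend to zero as $h\to0$.*

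**Proof.** This is clear for $b_h$, and for $\Gamma_h$ it follows from compactness.

Suppose $x_k\rightharpoonup x$. Every limit point $f$ of $F(x_k)$ satisfies $\langle f-F(u),x-u\rangle\ge0$ for all $u$. Taking $u=x-tv$ and letting $t\downarrow0$ gives $f=F(x)$. By compactness, $F(x_k)\to F(x)$.

If also $h_k\to0$, then $P_{h_k}x_k\rightharpoonup x$, so $F(P_{h_k}x_k)-F(x_k)\to0$. Weak compactness of the ball now gives $\gamma_h\to0$. ∎

## 4 Three Step Regularized Projection Method

In this section we allow both kinds of noise, $Y=y^\delta+\varepsilon\xi$. Define $u_1,u_2,x^h_\alpha\in X_h$ by

$$\begin{aligned}
P_hF(u_1)+\alpha(u_1-P_hx_0)&=P_hY,\\
P_hF(u_2)+\alpha(u_2-u_1)&=P_hY,\\
P_hF(x^h_\alpha)+\alpha(x^h_\alpha-P_hx_0)&=P_hF(u_2).
\end{aligned}\tag{5}$$

Each equation is finite dimensional and strongly monotone, and none involves a derivative or an adjoint. The first is the projected equation of [6]. Its solution contains noise of size about $\varepsilon\sqrt{\dim X_h}/\alpha$ on fine subspaces. The first two equations are used only to produce the denoised data $P_hF(u_2)$.

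**THEOREM 4.1** *Let Assumptions 1.1–1.3 hold and $\hat x\in B_\rho(x_0)$. For all $h$ and $\alpha>0$,*

$$\|x^h_\alpha-\hat x\|\le3\|x_\alpha-\hat x\|+b_h+\frac{2\delta+4\gamma_h+2\Gamma_h+W}{\alpha},$$

*where the random variable $W\ge0$ satisfies*

$$\mathbb EW^2\le9\varepsilon^2N(\alpha),\qquad\mathbb P\big(W>6\varepsilon\sqrt{N(\alpha)}\big)\le e^{-N(\alpha)/2}.$$

**Proof.** Use $J$ and $S$ for $V=X_h$. Write $P=P_h$, and write $\xi$ for the projected noise. Put

$$z_1=Py+\alpha Px_0,\qquad v=Jz_1,\qquad z_2=Py+\alpha v,$$

$$w_1=S(z_1+\varepsilon\xi)-Sz_1,\qquad w_2=S(z_2+2\varepsilon\xi)-Sz_2,\qquad W=\|w_1\|+\|w_2\|.$$

The points $z_1,z_2$ are deterministic, so Lemma 2.3 gives the bound on $\mathbb EW^2$. Since $W$ is $3\varepsilon$-Lipschitz in $\xi$, Gaussian concentration gives the tail bound.

If $\delta=0$, then $\alpha u_1=\alpha v+\varepsilon\xi-w_1$, and hence $PF(u_2)=S(z_2+2\varepsilon\xi-w_1)$. By Lemma 2.1, $PF(u_2)$ is a 2-Lipschitz function of $PY$. Thus, for any $\delta$,

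$$\|PF(u_2)-Sz_2\|\le W+2\delta .$$

Let $\beta=\|v-P\hat x\|$. Since $S(PF(P\hat x)+\alpha P\hat x)=PF(P\hat x)$, we have $\|Sz_2-Py\|\le\alpha\beta+2\gamma_h$. The third equation of (5) now gives

$$\|x^h_\alpha-v\|\le\frac{\|PF(u_2)-Py\|}{\alpha}\le\beta+\frac{W+2\delta+2\gamma_h}{\alpha}.$$

By (1) and monotonicity, $\langle x_0-x_\alpha,x_\alpha-\hat x\rangle\ge0$, so $x_\alpha\in B_\rho(x_0)$. Applying $P$ to (1) shows that $Px_\alpha=J\big(z_1+PF(Px_\alpha)-PF(x_\alpha)\big)$. Applying $I-P$ to (1) bounds $(I-P)x_\alpha$. These two facts yield

$$\beta\le\|x_\alpha-\hat x\|+\frac{\gamma_h}{\alpha},\qquad\|(I-P)\hat x\|\le\|x_\alpha-\hat x\|+b_h+\frac{2\Gamma_h}{\alpha}.$$

Insert the last three estimates into $\|x^h_\alpha-\hat x\|\le\|x^h_\alpha-v\|+\beta+\|(I-P)\hat x\|$. ∎

White noise therefore acts like bounded noise of level $\varepsilon\sqrt{N(\alpha)}$, as it does for linear equations, whatever the dimension of $X_h$.

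## 5 Error Bounds Under Source Conditions

From now on $Y=y+\varepsilon\xi$. For $0<\nu\le1$ and $E>0$ let

$$\mathcal L_\nu=\{\hat x\in B_\rho(x_0):\ \|x_\alpha-\hat x\|\le E\alpha^\nu\text{ for }0<\alpha\le1\},$$

where $x_\alpha$ solves (1) with $y=F(\hat x)$. Any source condition that gives a Hölder bound for the Lavrentiev bias, such as those of Hölder type in [7, 17], places $\hat x$ in a set of this form. By Corollary 3.2 we may choose $h$, independently of $\hat x,\nu,E$, so that

$$b_h+4\gamma_h+2\Gamma_h\le\varepsilon. \tag{6}$$

### 5.1 A priori choice of the parameter

**THEOREM 5.1** *Let Assumptions 1.1–1.3 and (6) hold, and let $\alpha=\varepsilon^{2a/(2a\nu+2a+1)}$. Then*

$$\sup_{\hat x\in\mathcal L_\nu}\big(\mathbb E\|x^h_\alpha-\hat x\|^2\big)^{1/2}\le C\varepsilon^{2a\nu/(2a\nu+2a+1)}. \tag{7}$$

**Proof.** By Theorem 4.1, the left side is at most $3E\alpha^\nu+\varepsilon(1+3\sqrt{N(\alpha)})/\alpha$. ∎

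### 5.2 An adaptive choice of the parameter

Put $\Sigma(\alpha)=\varepsilon(1+6\sqrt{N(\alpha)})/\alpha$. Lepskii's balancing principle (see [14]) takes the following form.

- For $\alpha_i=2^{-i}$ with $0\le i\le i_\varepsilon=\lceil\log_2(1/\varepsilon)\rceil$, compute $x^{(i)}=x^h_{\alpha_i}$ by (5).
- Let $k$ be the first index such that $\|x^{(k)}-x^{(j)}\|\le4\Sigma(\alpha_j)$ for $k\le j\le i_\varepsilon$.
- Return the point of $B_\rho(x_0)$ nearest to $x^{(k)}$.

**THEOREM 5.2** *Under Assumptions 1.1–1.3 and (6), this estimator satisfies (7) on every $\mathcal L_\nu$. It uses neither $\nu$ nor $E$.*

**Proof.** Let $l$ be the first index with $3E\alpha_l^\nu\le\Sigma(\alpha_l)$. For small $\varepsilon$ we have $0<l\le i_\varepsilon$ and $\alpha_l\asymp\varepsilon^{2a/(2a\nu+2a+1)}$.

By Theorem 4.1, outside an event of probability at most $(i_\varepsilon+1)e^{-N(\alpha_l)/2}$, we have $\|x^{(j)}-\hat x\|\le2\Sigma(\alpha_j)$ for all $j\ge l$. Then $k\le l$ and $\|x^{(k)}-\hat x\|\le6\Sigma(\alpha_l)$, which has the required order. The final projection does not increase the error.

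On the exceptional event the error is at most $2\rho$, and its probability decays faster than any power of $\varepsilon$. ∎

### 5.3 Sets with a stability estimate

The next result is not limited by the saturation of Lavrentiev's method. It combines Theorem 3.1 with the local entropy argument of Le Cam and Birgé (see [3]).

**THEOREM 5.3** *Let Assumptions 1.1–1.3 hold. Let $M$ be bounded, and suppose that $\|x-x'\|\le C_0\|F(x)-F(x')\|^\theta$ on $M$, where $0<\theta\le1$. Then*

$$R(\varepsilon,M)\le C\varepsilon^{2a\theta/(2a+1-\theta)}.$$

**Proof.** Let $\mathcal Y$ be a maximal subset of $F(M)$ with pairwise distances greater than $\eta$. It is finite by Theorem 3.1. Let $\tilde y$ maximize $\langle Y,f\rangle-\|f\|^2/2$ over $f\in\mathcal Y$, and estimate $\hat x$ by the preimage of $\tilde y$ in $M$.

For $t\ge1$, the points of $\mathcal Y\cap B_{t\eta}(y)$ lie in the image of the ball of radius $C_0(t\eta)^\theta$ about $\hat x$. Cover that image by balls of radius $\eta/2$. Since $\theta/a\le1$, Theorem 3.1 shows that there are at most $\exp(C_1t\eta^{-(1-\theta)/a})$ such points.

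Choose $f_*\in\mathcal Y$ within $\eta$ of $y$. A point $f$ with $d=\|f-y\|\ge2\eta$ can be selected only if $\varepsilon\langle\xi,f-f_*\rangle\ge3d^2/8$. As $\|f-f_*\|\le3d/2$, this has probability at most $e^{-d^2/(32\varepsilon^2)}$. For integers $k\ge2$ we obtain

$$\mathbb P\big(k\eta\le\|\tilde y-y\|<(k+1)\eta\big)\le\exp\Big(C_1(k+1)\eta^{-(1-\theta)/a}-\frac{k^2\eta^2}{32\varepsilon^2}\Big).$$

Take $\eta=\sqrt{32(C_1+1)}\,\varepsilon^{2a/(2a+1-\theta)}$. For $\varepsilon\le1$ the right side is at most $e^{-k^2}$, so $\mathbb E\|\tilde y-y\|^2\le C\eta^2$. The stability estimate and Jensen's inequality finish the argument. ∎

## 6 Optimality of the Rates

### 6.1 Lower bounds for arbitrary operators

Call $M$ *$p$-thick* if there is $c_0>0$ such that, for every $n$, the closed ball of radius $c_0n^{-p}$ in $\mathbb R^n$ admits a map $\Psi$ into $M$ with

$$\tfrac12\|t-t'\|\le\|\Psi(t)-\Psi(t')\|\le2\|t-t'\|.$$

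The map $\Psi(t)=x_0+\sum_jt_je_j$ shows that $\mathcal H_p$ is $p$-thick.

**THEOREM 6.1** *Let $F$ be any $C^1$ map from an open set containing $M$ into a separable Hilbert space. Suppose that $M$ is $p$-thick and that $s_j(F'(x))\le Kj^{-a}$ for $x\in M$, with $a>0$. Then*

$$e(\delta,M)\ge c\,\delta^{p/(p+a)},\qquad R(\varepsilon,M)\ge c\,\varepsilon^{2p/(2p+2a+1)}.$$

The proof uses Kirszbraun's extension theorem to construct a decoder, as in [4]. Its statistical part is a determinant form of the Cramér–Rao inequality.

**Proof.** Fix $n$. Let $B\subset\mathbb R^n$ be the ball of radius $r=c_0n^{-p}$, and put $G=F\circ\Psi$. The maps $\Psi$ and $G$ are Lipschitz, hence differentiable almost everywhere. Since $n!\ge(n/e)^n$,

$$\prod_{j\le n}s_j(G'(t))\le\lambda^n\ \text{ a.e.},\qquad\lambda=2Ke^an^{-a}.$$

We use the following fact. If $m:B\to\mathbb R^n$ is Lipschitz and $\|m(t)-t\|\le r/2$ on $B$, then

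$$\operatorname*{ess\,sup}|\det m'|\ge2^{-n}. \tag{8}$$

Indeed, for $\|b\|\le r/2$ the map $t\mapsto b+t-m(t)$ has a fixed point by Brouwer's theorem. So $m(B)\supset\frac12B$, and the area formula gives (8).

*Bounded noise.* Let $n$ be the first integer with $4r\lambda<\delta$. Suppose that $\|G(t)-G(t')\|\le\delta$ always implies $\|t-t'\|\le r/2$. With $L=2r/\delta$, we then have

$$\|t-t'\|^2\le r^2/4+L^2\|G(t)-G(t')\|^2\qquad(t,t'\in B).$$

Let $(\phi_t)_{t\in B}$ be orthonormal in an auxiliary Hilbert space. The map $\big(LG(t),r\phi_t/\sqrt8\big)\mapsto t$ is nonexpansive. Let $\Theta$ be a nonexpansive extension to the product space, and put $m(t)=\Theta(LG(t),0)$.

Then $\|m(t)-t\|\le r/\sqrt8$, and $\|m'(t)h\|\le L\|G'(t)h\|$ for almost every $t$ and all $h$. Hence $|\det m'|\le(L\lambda)^n<2^{-n}$, contrary to (8).

Thus two points of $M$ are more than $r/4$ apart while their images are within $\delta$. This gives $e(\delta,M)\ge r/8$, and $n\asymp\delta^{-1/(p+a)}$.

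*White noise.* Let an estimator have root mean square error at most $R_0$ on $M$. Compose it with a 2-Lipschitz extension of $\Psi^{-1}$ and with the projection onto $B$. This gives a bounded estimator $\tilde t$ of $t$ with error at most $2R_0$.

The function $\Theta(f)=\mathbb E_f\tilde t$ is Lipschitz and differentiable. Differentiating the likelihood ratio gives

$$\Theta'(G(t))h=\varepsilon^{-1}\,\mathbb E_{G(t)}\big[(\tilde t-t)\langle\xi,h\rangle\big].$$

By Bessel's inequality, $\sum_js_j(\Theta'(G(t)))^2\le4R_0^2/\varepsilon^2$. For $m=\Theta\circ G$, the inequality between the arithmetic and geometric means yields

$$|\det m'|\le\Big(\frac{2R_0\lambda}{\varepsilon\sqrt n}\Big)^n .$$

Also $\|m(t)-t\|\le2R_0$, so (8) applies if $R_0\le r/4$. Therefore $R_0\ge\frac14\min(r,\varepsilon\sqrt n/\lambda)$. Take $n\asymp\varepsilon^{-2/(2p+2a+1)}$. ∎

### 6.2 Exact orders for monotone operators

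For monotone operators, stability also passes from $F'$ to $F$.

**LEMMA 6.2** *Under Assumptions 1.1 and 1.4, if $p>0$ and $\|x-x'\|_p<\infty$, then*

$$\|x-x'\|\le C\|F(x)-F(x')\|^{p/(p+a)}\|x-x'\|_p^{a/(p+a)}.$$

**Proof.** Let $w=x'-x\ne0$ and $d=\|F(x')-F(x)\|$. Take any $\alpha>16d/\|w\|$. With $V=X$, consider the path

$$u(t)=J(F(x)+\alpha x+t\alpha w). \tag{9}$$

It has $u(0)=x$ and $\|u(1)-x'\|\le d/\alpha\le\|w\|/16$. Hence, at some $t\in[0,1]$, the vector

$$h=u'(t)=\alpha(A+\alpha I)^{-1}w,\qquad A=F'(u(t)),$$

satisfies $\langle w-h,w\rangle\le\|w\|^2/16$. If (L2) holds at $u(t)$, replace $A$ by $A^*$ in the formula for $h$. This leaves $\langle h,w\rangle$ unchanged.

Since $Ah=\alpha(w-h)$, we have $\langle w-h,h\rangle\ge0$. Therefore

$$\|h\|\le\|w\|,\qquad\|w-h\|\le\|w\|/4,\qquad\|Ah\|\le\alpha\|w\|/4 .$$

Take $n=\lfloor(4\|w\|_p/\|w\|)^{1/p}\rfloor$. Then $\|w-\Pi_nw\|\le\|w\|/4$, so $\|\Pi_nh\|\ge\|w\|/2$. Each of the three link conditions now gives $\|Ah\|\ge\kappa n^{-a}\|w\|/4$, and thus $\alpha\ge\kappa n^{-a}$.

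Letting $\alpha\downarrow16d/\|w\|$ gives $d\ge\kappa n^{-a}\|w\|/16$. The claim follows from the choice of $n$. ∎

**THEOREM 6.3** *Let Assumptions 1.1, 1.2 and 1.4 hold, and let $p>0$. Then $e(\delta,\mathcal H_p)\asymp\delta^{p/(p+a)}$. If Assumption 1.3 also holds, then*

$$R(\varepsilon,\mathcal H_p)\asymp\varepsilon^{2p/(2p+2a+1)}.$$

*If in addition (L2) holds everywhere and $p\le a$, the estimator of Theorem 5.2, with $\rho=1$, attains this rate.*

**Proof.** The lower bounds follow from Theorem 6.1. For bounded noise, choose any element of $\mathcal H_p$ consistent with the data and apply Lemma 6.2. For white noise, apply Theorem 5.3 with $\theta=p/(p+a)$.

For the last claim, (L2) and duality give $\|(A+\alpha I)^{-1}v\|\le\|v\|_a/\kappa$ for every $A=F'(x)$. Split $w=x_0-\hat x$ into $\Pi_nw$ and the remainder. Then

$$\|\alpha(A+\alpha I)^{-1}w\|\le\alpha n^{a-p}/\kappa+n^{-p}.$$

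The path (9) with $x=\hat x$ joins $\hat x$ to $x_\alpha$, and this inequality bounds its speed. With $n=\lceil\alpha^{-1/a}\rceil$ we obtain $\mathcal H_p\subset\mathcal L_{p/a}$ for a suitable $E$. ∎

The classical source set needs no link condition and no smallness condition.

**THEOREM 6.4** *Let Assumptions 1.1–1.3 hold. Suppose that $F'$ is Lipschitz with constant $L>0$ and that $s_j(F'(x_0))\ge\kappa j^{-a}$ for some $\kappa>0$. For every $\varrho>0$, the set*

$$\mathcal Q=\{x:\ x_0-x=F'(x)v\text{ for some }\|v\|\le\varrho\}$$

*has $R(\varepsilon,\mathcal Q)\asymp\varepsilon^{2a/(4a+1)}$. The estimator of Theorem 5.2, with $\rho=K\varrho$, attains this rate.*

**Proof.** The point $\hat x+\alpha v$ leaves a residual of at most $(\varrho+L\varrho^2/2)\alpha^2$ in (1). Hence $\|x_\alpha-\hat x\|\le(2\varrho+L\varrho^2/2)\alpha$, a bound of the type found in [17]. Thus $\mathcal Q\subset\mathcal L_1$, which gives the upper bound.

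By Theorem 6.1 it remains to show that $\mathcal Q$ is $a$-thick. Let $A=F'(x_0)$ and $\varrho'=\min(\varrho,1/(8L))$. Let $t$ lie in the span of the first $n$ left singular vectors of $A$, with $\|t\|\le\varrho'\kappa n^{-a}$. The minimal norm solution of $Av=-t$ is linear in $t$ and satisfies $\|v\|\le n^a\|t\|/\kappa\le\varrho'$.

The contraction $x\mapsto x_0-F'(x)v$ has a fixed point $x=\Psi(t)\in\mathcal Q$. It satisfies

$$x-x_0-t=-(F'(x)-A)v,\qquad\|x-x_0\|\le\tfrac87\|t\|.$$

Subtracting two such identities gives

$$\|(x-x')-(t-t')\|\le\tfrac18\|x-x'\|+\tfrac17\|t-t'\|,$$

which implies the required bounds for $\Psi$. ∎

### 6.3 Gradient operators and the critical line

We now drop Assumption 1.3. For gradient operators the linear rate persists in a larger region, and beyond it a different exponent appears.

**THEOREM 6.5** *Let $F=\nabla f$ satisfy Assumptions 1.1 and 1.2, and let (L3) hold everywhere.*

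*(i) If $a+4p>1$, then $R(\varepsilon,\mathcal H_p)\asymp\varepsilon^{2p/(2p+2a+1)}$. If $a+4p=1$, the same holds up to a factor $\sqrt{\log(1/\varepsilon)}$ in the upper bound.*

*(ii) If $a+4p<1$, then $R(\varepsilon,\mathcal H_p)\le C\varepsilon^\vartheta$, where $C$ depends only on $a,p,K,\kappa$ and*

$$\vartheta=\frac{4p^2}{(2p+a)(2p+1-a)}<\frac{2p}{2p+2a+1}.$$

*(iii) If $a+4p<1$, there are $K,c>0$, depending only on $a,p$, such that for each small $\varepsilon$ some operator satisfying these hypotheses with $\kappa=1$ has $R(\varepsilon,\mathcal H_p)\ge c\varepsilon^\vartheta$.*

**Proof of (i) and (ii).** Translate so that $x_0=0$. For $n\ge1$ let $m=\lceil n^{(2p+a)/(2p)}\rceil$. Let $u$ minimize

$$f(u)-\langle Y,u\rangle+\tfrac12n^{-a-2p}\|u\|_p^2\qquad\text{over }\Pi_mX,$$

and let $v$ be the minimizer for exact data. The estimator is $\Pi_nu$.

Put $\Delta(x)=f(x)-f(\hat x)-\langle y,x-\hat x\rangle$. By (L3) and comparison of $v$ with $\Pi_m\hat x$,

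$$\tfrac\kappa2n^{-a}\|\Pi_n(v-\hat x)\|^2\le\Delta(v)\le\tfrac K2m^{-2p}+\tfrac12n^{-a-2p}.$$

Thus $\|\Pi_nv-\hat x\|\le Cn^{-p}$.

The operator $F_1=F-\kappa D_a$ is monotone. Put $w=\Pi_m(F_1(u)-F_1(v))$. Let $\Lambda$ be diagonal on $\Pi_mX$ with entries

$$\kappa j^{-a}+n^{-a-2p}j^{2p}\ge c\,n^{-a}\max(1,j/n)^{2p}.$$

The optimality equations give $\Lambda(u-v)=\varepsilon\xi-w$, and monotonicity gives $\langle w,u-v\rangle\ge0$. As in Lemma 2.3,

$$\mathbb E\langle w,\Lambda^{-1}w\rangle\le\varepsilon\,\mathbb E\langle\Lambda^{-1}w,\xi\rangle=\varepsilon^2\,\mathbb E\operatorname{tr}\big[\Lambda^{-1}-(A+\Lambda)^{-1}\big],$$

where $A\ge0$ is the compression of $F_1'(u)$ to $\Pi_mX$.

Replace the $n$ largest eigenvalues of $A$ by zero and call the result $A_0$. This changes the trace above by at most $n\|\Lambda^{-1}\|$. Moreover $s_j(A_0)\le K(n+j)^{-a}$ and $\Lambda^{-1}-(A_0+\Lambda)^{-1}\le\Lambda^{-1}A_0\Lambda^{-1}$. By von Neumann's trace inequality, the trace is therefore at most

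$$Cn^{1+a}+Cn^{2a+4p}\sum_{n<j\le m}j^{-a-4p}.$$

Since $\Pi_n(u-v)=\Pi_n\Lambda^{-1}(\varepsilon\xi-w)$ and $\|\Lambda^{-1}\|\le Cn^a$, we conclude that

$$\mathbb E\|\Pi_nu-\hat x\|^2\le C\Big(n^{-2p}+\varepsilon^2n^{1+2a}+\varepsilon^2n^{3a+4p}\sum_{n<j\le m}j^{-a-4p}\Big).$$

For (i), take $n\asymp\varepsilon^{-2/(2p+2a+1)}$ and use Theorem 6.1 for the lower bound. For (ii), the right side is at most $Cn^{-2p}(1+\varepsilon^2m^{2p+1-a})$. Choose $n$ so that $m\asymp\varepsilon^{-2/(2p+1-a)}$. Then $n^{-p}\asymp\varepsilon^\vartheta$. ∎

**Proof of (iii).** We construct many solutions whose $n$-th coordinates have different signs, while their data do not depend on those signs.

*Step 1: a family of directions.* Let $m$ be large and $k=\lceil m^a\rceil$. We use the restricted isometry theorem for random sign matrices [1, Theorem 5.2]. It gives unit vectors $v_1,\dots,v_Z\in\mathbb R^m$, with $\log Z\ge cm/k$, such that the Gram matrix of any $k$ of them has norm at most $5/4$. In particular $|\langle v_i,v_l\rangle|\le1/4$ for $i\ne l$. Fix signs $\sigma_i\in\{-1,1\}$, to be chosen in Step 4.

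*Step 2: a convex function.* For $(z,s)\in\mathbb R^m\times\mathbb R$ put

$$\chi(s)=\frac{s+\sqrt{1+s^2}}{16},\qquad\ell_\pm=\frac12+\frac2k\|z\|^2+\chi(\pm s),\qquad\ell_i=\langle v_i,z\rangle .$$

Let $\psi(0)=0$ and $\psi'(t)=(4t)_+^{1/(1-a)}$. Define two smoothed maxima,

$$G_\pm(z,s)=\min_{\omega\in\mathbb R}\Big\{\omega+\psi(\ell_\pm-\omega)+\sum_{i:\,\sigma_i=\pm1}\psi(\ell_i-\omega)\Big\}.$$

Fix one sign and write $\ell_0=\ell_\pm$. The minimizer is determined by $\sum_i\pi_i=1$, where $\pi_i=\psi'(\ell_i-\omega)$. By the implicit function theorem $G_\pm$ is $C^2$, with

$$\nabla G_\pm=\sum_i\pi_i\nabla\ell_i,\qquad G_\pm''=\pi_0\ell_0''+\sum_id_i(\nabla\ell_i-\bar g)\otimes(\nabla\ell_i-\bar g)\ge0. \tag{10}$$

Here $d_i=4\pi_i^a/(1-a)$, and $\bar g$ is the mean of the $\nabla\ell_i$ with weights $d_i$.

Call $i$ active if $\pi_i>0$. Since $\omega\ge\ell_0-1/4$, an active index $i\ge1$ satisfies

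$$\langle v_i,z\rangle>\tfrac14+\tfrac2k\|z\|^2\ge\sqrt{2/k}\,\|z\|.$$

By Step 1, fewer than $k$ such indices are active. If there is at least one, then $\|z\|<k/2$, so $\|\nabla\ell_0\|\le3$.

In that case the matrix $U$ whose columns are the active gradients has norm at most 4. The last sum in (10) is at most $U\operatorname{diag}(d_i)U^*$, and the $j$-th largest $d_i$ is at most $Cj^{-a}$ because $\sum_i\pi_i=1$. If only the index $0$ is active, that sum vanishes. Also $s_j(\ell_0'')\le Cj^{-a}$, since $4/k\le4m^{-a}$.

Consequently $G=G_++G_-$ is convex, and $s_j(G'')\le Cj^{-a}$ everywhere, with $C$ independent of $m$ and of the signs.

*Step 3: cancellation.* Consider the point $(v_i,\sigma_i)$. For large $m$, in the function whose sign is $\sigma_i$, the value $\ell_i=1$ exceeds all other arguments by at least $1/4$. So only $i$ is active there. In the other function, only the index $0$ is active. Hence

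$$\nabla G(v_i,\sigma_i)=\big((1+4/k)v_i,\,-\beta\sigma_i\big),\qquad\beta=\chi'(-1)\in(0,1).$$

Identify $\mathbb R^m$ with the coordinates $I=\{m+1,\dots,2m\}$, and put

$$n=\lfloor m^{2p/(2p+a)}\rfloor,\qquad\tau=\tfrac12(2m)^{-p},\qquad r=\tau\sqrt{\beta n^a}\asymp n^{-p},$$

$$F=D_a+\nabla g,\qquad g(x)=\tau^2G(x_I/\tau,\,x_n/r).$$

For large $m$ we have $\tau\le r$. Thus $F$ satisfies the hypotheses with $\kappa=1$ and a fixed $K$.

The points $\hat x_i=\tau v_i+\sigma_ire_n$ belong to $\mathcal H_p$. The $n$-th coordinate of $F(\hat x_i)$ is $\sigma_i(n^{-a}r-\beta\tau^2/r)=0$. Therefore

$$y_i=F(\hat x_i)=\tau D_av_i+\tau(1+4/k)v_i .$$

These data have norm at most $3\tau$ and do not depend on the signs.

*Step 4: choice of signs.* Take $m=\lceil C\varepsilon^{-2/(2p+1-a)}\rceil$ with $C$ so large that $9\tau^2/\varepsilon^2\le\frac12\log Z$. The likelihood ratios $L_i=d\mathbb P_{y_i}/d\mathbb P_0$ then satisfy $\mathbb E_0L_i^2\le\sqrt Z$.

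Put $H=Z^{-1}\sum_i\sigma_iL_i$. The average of $\mathbb E_0H^2$ over all choices of signs is at most $Z^{-1/2}$. So we can fix signs with $\mathbb E_0|H|\le1/2$.

Given any estimator, divide its $n$-th coordinate by $r$ and truncate to $[-1,1]$. Call the result $T$. Then

$$\frac1Z\sum_i\mathbb E_{y_i}|T-\sigma_i|=1-\mathbb E_0(TH)\ge\frac12 .$$

Hence $R(\varepsilon,\mathcal H_p)\ge r/2\ge c\varepsilon^\vartheta$. ∎

## 7 Examples

**EXAMPLE 7.1** Let $g\in C^1(\mathbb R)$ be nondecreasing and $X=L^2(0,1)$. Let $F(x)=u$ solve $-u''+g(u)=x$ with zero boundary values. Then $F'(x)$ is nonnegative and bounded above by the inverse Dirichlet Laplacian. Assumptions 1.1–1.3 hold with $a=2$.

If $g'$ is also bounded, they hold with $a=1$ for the solution map of $u'+g(u)=x$, $u(0)=0$. Here $F'(x)$ maps $L^2$ into $H^1$ with uniformly bounded norm, and its symmetric part has trace $1/2$ by Mercer's theorem.

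**EXAMPLE 7.2** This operator satisfies our assumptions but has no fixed polynomial smoothing. Split the coordinates into blocks $I_k$ of size $2^k$, and let

$$F=\nabla f,\qquad f(x)=\sum_{k\ge1}k^{-6}\log\sum_{i\in I_k}e^{k^2x_i}.$$

The $k$-th block of $F'(x)$ is $k^{-2}$ times a covariance matrix of trace at most 1. So Assumptions 1.1–1.3 hold with $a=1$ and $K=2$. For fixed $t>0$ and $i\in I_k$,

$$F(te_i)-F(0)=c_k(e_i-2^{-k}\mathbf 1_{I_k}),\qquad k^4c_k\to1 .$$

Any subspace of dimension $2^{k-1}-1$ is at distance at least $c_k/\sqrt2$ from one of these vectors, as one sees by summing the squared distances. Thus subspaces of dimension $d$ approximate $F(B_t(0))-F(0)$ no better than $c(\log d)^{-4}$. Condition (2) would give $O(1/d)$, so it fails on every ball about $0$.

**EXAMPLE 7.3** Theorems 3.1, 5.1, 5.3 and 6.4 fail for every $a<1$. Choose an even $q\ge4$ with $1-2/q\ge a$, and put

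$$f(x)=\Big(1+\sum_ix_i^q\Big)^{1/q},\qquad F=D_a+\nabla f .$$

With $t=x/f(x)$, which lies in the unit ball of $\ell^q$,

$$0\le f''(x)=\frac{q-1}{f(x)}\Big[\operatorname{diag}(t_i^{q-2})-(t_i^{q-1})\otimes(t_i^{q-1})\Big].$$

It follows that $F'$ is Lipschitz and that $j^{-a}\le s_j(F'(x))\le Kj^{-a}$ everywhere. However, $F(e_i)=c_ie_i$ with $1/2\le c_i\le2$, so $F$ is not compact.

The set $M=\{e_i:i\ge1\}$ satisfies the stability estimate with $\theta=1$. Also $F'(e_i)e_i=(\mu+i^{-a})e_i$ with $\mu=(q-1)2^{1/q-2}$. Hence $M\subset\mathcal Q\subset\mathcal L_1$ for $x_0=0$ and $\varrho=1/\mu$.

For any estimator $T$, the events $E_i=\{\|T-e_i\|<1/\sqrt2\}$ are disjoint. So $\mathbb P_0(E_i)\to0$, and (4) gives $\mathbb P_{F(e_i)}(E_i)\to0$. Thus

$$R(\varepsilon,M)\ge1/\sqrt2\qquad\text{for every }\varepsilon>0 .$$

**EXAMPLE 7.4** The same argument applies to two operators with $F(e_i)=e_i$.

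- For even $q\ge4$, the monotone operator $F(x)=(x_i^{q-1})_i$ has $s_j(F'(x))\le C_rj^{-(q-2)/2}$ on $B_r(0)$. So a singular value bound on bounded sets cannot replace the global one in Theorems 3.1 and 5.3.
- Let $\zeta$ be smooth, equal to 1 near 0 and zero on $[1/4,\infty)$. Then $F(x)=\sum_i\zeta(\|x-e_i\|^2)x_ie_i$ has a uniformly bounded derivative of rank at most one. So monotonicity cannot be omitted from those theorems.

## 8 Concluding Remarks

For a globally monotone $C^1$ operator, uniform decay of the singular values of $F'$ with exponent $a>1$ can replace structural nonlinearity conditions. It gives compactness, linear entropy bounds and the linear variance term for the method (5). With a one-sided link condition it also gives the exact minimax rates (3).

These results have limits. The subspaces required by (6) can be very large, as Example 7.2 shows. The estimator in Theorem 5.3 is not claimed to be efficient. The extremal operator in Theorem 6.5(iii) depends on $\varepsilon$, although its constants do not.

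Three questions remain open here:

- whether Theorem 3.1 holds for $a=1$ without the trace bound;
- whether the logarithm on the line $a+4p=1$ is necessary;
- what the worst-case white noise rate on $\mathcal H_p$ is for non-gradient operators with $a<1$.

## References

[1] R. Baraniuk, M. Davenport, R. DeVore and M. Wakin, A simple proof of the restricted isometry property for random matrices, Constr. Approx. 28 (2008), 253–263.

[2] F. Bauer, T. Hohage and A. Munk, Iteratively regularized Gauss–Newton method for nonlinear inverse problems with random noise, SIAM J. Numer. Anal. 47 (2009), 1827–1846.

[3] L. Birgé, Approximation dans les espaces métriques et théorie de l'estimation, Z. Wahrsch. Verw. Gebiete 65 (1983), 181–237.

[4] A. Cohen, R. DeVore, G. Petrova and P. Wojtaszczyk, Optimal stable nonlinear approximation, Found. Comput. Math. 22 (2022), 607–648.

[5] H. W. Engl, K. Kunisch and A. Neubauer, Convergence rates for Tikhonov regularisation of non-linear ill-posed problems, Inverse Problems 5 (1989), 523–540.

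[6] S. George and A. I. Elmahdy, An iteratively regularized projection method for nonlinear ill-posed problems, Int. J. Contemp. Math. Sciences 5 (2010), 2547–2565.

[7] B. Hofmann, B. Kaltenbacher and E. Resmerita, Lavrentiev's regularization method in Hilbert spaces revisited, Inverse Probl. Imaging 10 (2016), 741–764.

[8] B. Hofmann and O. Scherzer, Factors influencing the ill-posedness of nonlinear problems, Inverse Problems 10 (1994), 1277–1297.

[9] T. Hohage and M. Pricop, Nonlinear Tikhonov regularization in Hilbert scales for inverse boundary value problems with random noise, Inverse Probl. Imaging 2 (2008), 271–290.

[10] H. Koch, A. Rüland and M. Salo, On instability mechanisms for inverse problems, Ars Inveniendi Analytica (2021), arXiv:2012.01855.

[11] N. Mandache, Exponential instability in an inverse problem for the Schrödinger equation, Inverse Problems 17 (2001), 1435–1444.

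[12] M. Meyer and M. Woodroofe, On the degrees of freedom in shape-restricted regression, Ann. Statist. 28 (2000), 1083–1104.

[13] R. Nickl, S. van de Geer and S. Wang, Convergence rates for penalized least squares estimators in PDE constrained regression problems, SIAM/ASA J. Uncertain. Quantif. 8 (2020), 374–413.

[14] S. Pereverzev and E. Schock, On the adaptive selection of the parameter in regularization of ill-posed problems, SIAM J. Numer. Anal. 43 (2005), 2060–2076.

[15] A. Singh, H. Sharma and K. Davuluri, Iterated Lavrentiev regularization under random noise: variational source conditions and rates in expectation, arXiv:2610.26965 (2026).

[16] C. Stein, Estimation of the mean of a multivariate normal distribution, Ann. Statist. 9 (1981), 1135–1151.

[17] U. Tautenhahn, On the method of Lavrentiev regularization for nonlinear ill-posed problems, Inverse Problems 18 (2002), 191–207.
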